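\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ta}{\underline{t}}
\newcommand{\tb}{\overline{t}}

\title{\textbf{An Elementary Convergence Proof for Under-Approximations of
Reachable Sets and Tubes of Linear Uncertain Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Serry's theorems on the under-approximation of
reachable sets and tubes by piecewise constant inputs. The setting is a linear
time-varying system on a compact time interval, with integrable system matrices
and with non-empty convex compact sets of initial and input values. We replace
each input by its means over the time steps and estimate the resulting change in
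the trajectory. Convergence in Hausdorff distance then follows from the density
of step functions among integrable functions. Two examples discuss the speed of
convergence.
\end{abstract}

\section{Introduction}
An under-approximation of a reachable set certifies that certain states can be
attained, which makes it useful in control synthesis and falsification. For
linear systems, a natural way to compute one is to hold the input constant on
each step of a time grid. Under regularity assumptions on the data, the error of
such discretizations was studied by Veliov \cite{Veliov92,Veliov10}. For a class
of time-invariant systems, Serry and Liu \cite{SerryLiu} gave a related method
that does not need exact transition matrices.

Serry \cite{Serry20} proved that the constant-input method converges, for both
reachable sets and tubes, when the state matrix is integrable, the input matrix
is in $L^p$ for some $p>1$, and the initial and input sets are convex and compact.
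His proof propagates Hausdorff errors between set-valued integrals along the
grid and bounds the local errors by a sharp maximal function. It then applies
the Hardy--Littlewood maximal theorem, the Lebesgue differentiation theorem and
dominated convergence.

The contribution of this note is a proof of the same two theorems that uses none
of these tools. We compare two trajectories, one driven by an arbitrary input
and the other by its means over the time steps. The difference of these inputs
is bounded, and its integral over any interval is of the order of the step size.
One identity, \eqref{eq:key} below, turns this into a bound on the trajectories
that is uniform in the input. No convergence theorem for the means is needed,
and it is enough that the input matrix be integrable.

The ingredients are classical. Averaging an input over sampling intervals is a
standard device; see Bourdin and Tr\'elat \cite{BourdinTrelat}, who use it to
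approximate a given input in norm. Estimating trajectories through the
integrated difference of their inputs is the approach of Sager, Bock and Diehl
\cite{SagerBockDiehl} in mixed-integer control, and Manns and Kirches
\cite{MannsKirches} weakened its regularity requirements. The passage from
intervals to integrable kernels is the textbook proof of the Riemann--Lebesgue
lemma. What we offer is the resulting short route to the theorems of
\cite{Serry20}. Our comparison is with that preprint. We have not been able to
consult the proofs in its journal version \cite{Serry21}, and we claim no
priority for the case $p=1$.

Section~\ref{sec:prelim} fixes notation and proves two elementary facts.
Section~\ref{sec:problem} describes the system and the problem.
Section~\ref{sec:main} recalls the method and proves its convergence, and
Section~\ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}
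We fix arbitrary norms on $\R^n$ and $\R^m$ and use the induced norms for
matrices. For a non-empty bounded set $P$, put $\norm{P}=\sup_{p\in P}\norm{p}$.
Sums and linear images of sets are taken pointwise, and $\mathbf{1}_E$ is the
indicator function of $E$. We need the Hausdorff distance only for non-empty
bounded sets $P\subseteq Q$, for which
$d_H(P,Q)=\sup_{q\in Q}\inf_{p\in P}\norm{q-p}$.
The following two standard facts will be used.

\begin{enumerate}
\item[(F1)] \emph{If $U\subseteq\R^m$ is convex and compact, $a<b$, and
$u\colon[a,b]\to U$ is measurable, then $\frac{1}{b-a}\int_a^b u\in U$.}

Indeed, $U$ is an intersection of closed half-spaces, and taking the mean
preserves each of the corresponding linear inequalities.

\item[(F2)] \emph{If $\psi\colon[a,b]\to\R^{n\times m}$ is integrable and
$\varepsilon>0$, then there is a finite sum $g=\sum_k G_k\mathbf{1}_{J_k}$, with
matrices $G_k$ and intervals $J_k\subseteq[a,b]$, such that
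$\int_a^b\norm{\psi-g}\le\varepsilon$.}

By the definition of the integral, $\psi$ is an $L^1$ limit of simple functions,
so it suffices to approximate $\mathbf{1}_E$ for measurable $E\subseteq[a,b]$.
Enclose $E$ in an open set of almost the same measure. Keep finitely many of its
component intervals that carry almost all of this measure, and intersect them
with $[a,b]$.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
We work in the setting of \cite{Serry20}.

\subsection{System Description}
On the interval $I=[\ta,\tb]$, we study the system
\begin{equation}\label{eq:system}
\dot x=A(t)x+B(t)u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m .
\end{equation}
We recall the basic solution theory for integrable $A$ and $B$
\cite[Theorems~6.3.2 and~6.5.1]{Lukes}. The transition matrix $\phi$ is
continuous on $I\times I$ and absolutely continuous in each variable. For all
$r,s,t\in I$, the matrix $\phi(t,t)$ is the identity and
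$\phi(t,r)\phi(r,s)=\phi(t,s)$. For each bounded measurable $u$, the absolutely
continuous function that satisfies \eqref{eq:system} almost everywhere and
starts at $x_0$ is
\begin{equation}\label{eq:solution}
x(t)=\phi(t,\ta)\Bigl(x_0+\int_{\ta}^{t}\psi(s)u(s)\,ds\Bigr),
\qquad\text{where }\psi(s)=\phi(\ta,s)B(s).
\end{equation}
The constant $c=\max_{t\in I}\norm{\phi(t,\ta)}$ is finite and $\psi$ is
integrable, because $\phi$ is continuous.

\subsection{Assumptions}\label{sec:assumptions}
The following assumptions are in force from now on.
\begin{enumerate}
\item[(i)] $-\infty<\ta<\tb<\infty$.
\item[(ii)] $A$ and $B$ are integrable on $I$.
\item[(iii)] The initial set $X_0\subseteq\R^n$ and the input set
$U\subseteq\R^m$ are non-empty, convex and compact.
\end{enumerate}
These are implied by the assumptions of \cite{Serry20}, where $B\in L^p$ for
some $p\in(1,\infty]$.

\subsection{Problem Statement}
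An \emph{input} is a measurable map $u\colon I\to U$. A \emph{trajectory} is a
function \eqref{eq:solution} generated by some $x_0\in X_0$ and some input. The
\emph{reachable set} $\cR(t)$ consists of the values $x(t)$ of all trajectories,
and the \emph{reachable tube} is $\cR(I)=\bigcup_{t\in I}\cR(t)$. By
\eqref{eq:solution},
\begin{equation}\label{eq:K}
\norm{\cR(I)}\le K:=c\Bigl(\norm{X_0}+\norm{U}\int_I\norm{\psi}\Bigr).
\end{equation}
The task is to show that the method below approximates the reachable sets and
the tube from the inside, with Hausdorff error tending to zero as the grid is
refined.

\section{Under-Approximations}\label{sec:main}

\subsection{The Method}
For a positive integer $N$, let $\tau=(\tb-\ta)/N$ and $t_i=\ta+i\tau$ for
$0\le i\le N$. The method of \cite{Serry20} computes $\Lambda_0^N=X_0$ and
\begin{equation}\label{eq:method}
\Lambda_i^N=\phi(t_i,t_{i-1})\Lambda_{i-1}^N
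+\Bigl(\int_{t_{i-1}}^{t_i}\phi(t_i,s)B(s)\,ds\Bigr)U,\qquad 1\le i\le N .
\end{equation}
We call the intervals $I_i=[t_{i-1},t_i)$ \emph{cells}, with the point $\tb$
added to $I_N$. A \emph{step input} is an input that is constant on every cell.

\subsection{Main Results}
The next two statements are Theorems~1 and~2 of \cite{Serry20}. Convergence in
the first is uniform in $i$, which is the form proved and used there.

\begin{theorem}[Reachable Sets]\label{th:sets}
Under assumptions (i)--(iii), $\Lambda_i^N\subseteq\cR(t_i)$ for all $N$ and
$0\le i\le N$, and
\[
\gamma_N:=\max_{0\le i\le N}d_H\bigl(\Lambda_i^N,\cR(t_i)\bigr)\to0
\quad\text{as }N\to\infty .
\]
\end{theorem}

\begin{theorem}[Reachable Tubes]\label{th:tubes}
Under assumptions (i)--(iii), the set $\mathcal{T}_N=\bigcup_{i=0}^N\Lambda_i^N$
is contained in $\cR(I)$ for all $N$, and $d_H(\mathcal{T}_N,\cR(I))\to0$ as
$N\to\infty$.
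\end{theorem}

We first express the method in terms of trajectories.

\begin{lemma}\label{lem:step}
$\Lambda_i^N$ is the set of values $y(t_i)$ of the trajectories $y$ generated by
step inputs.
\end{lemma}

\begin{proof}
If a step input has the value $v_i$ on $I_i$, then \eqref{eq:solution} gives
\[
y(t_i)=\phi(t_i,t_{i-1})\,y(t_{i-1})
+\Bigl(\int_{t_{i-1}}^{t_i}\phi(t_i,s)B(s)\,ds\Bigr)v_i .
\]
Since $y(t_0)\in X_0$ and $v_1,\dots,v_N\in U$ can be chosen independently, this
is the recursion \eqref{eq:method}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sets}]
The inclusion follows from Lemma~\ref{lem:step}. Fix $\varepsilon>0$ and use
(F2) to choose $g=\sum_kG_k\mathbf{1}_{J_k}$ with
$\int_I\norm{\psi-g}\le\varepsilon$. This choice does not depend on $N$.

Let $x$ be any trajectory and $u$ its input. On each cell, let $v$ be the mean
of $u$ over that cell. By (F1), $v$ is a step input. Let $y$ be the trajectory
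generated by $v$ and $x(\ta)$. The difference $w=u-v$ satisfies
$\norm{w(s)}\le2\norm{U}$ and has integral zero over every cell. An interval
consists of whole cells and parts of at most two others, so
\[
\Bigl\lVert\int_Jw\Bigr\rVert\le4\norm{U}\tau
\qquad\text{for every interval }J\subseteq I .
\]
By \eqref{eq:solution}, for every $t\in I$,
\begin{equation}\label{eq:key}
x(t)-y(t)=\phi(t,\ta)\Bigl(\int_{\ta}^t(\psi-g)\,w
+\sum_kG_k\int_{J_k\cap[\ta,t]}w\Bigr).
\end{equation}
Take norms at $t=t_i$. Since $x$ is arbitrary and $y(t_i)\in\Lambda_i^N$, we get
\[
\gamma_N\le 2c\norm{U}\Bigl(\varepsilon+2\tau\sum_k\norm{G_k}\Bigr).
\]
Let $N\to\infty$, so that $\tau\to0$, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tubes}]
The inclusion follows from Theorem~\ref{th:sets}. Put
$h(t)=\int_{\ta}^t(K\norm{A(s)}+\norm{U}\norm{B(s)})\,ds$. By \eqref{eq:system}
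and \eqref{eq:K}, every trajectory satisfies
$\norm{x(t)-x(t_i)}\le h(t_i)-h(t_{i-1})$ for $t\in I_i$. The distance from
$x(t_i)$ to $\Lambda_i^N$ is at most $\gamma_N$. Hence
\begin{equation}\label{eq:tube}
d_H(\mathcal{T}_N,\cR(I))\le\gamma_N+\max_{1\le i\le N}\bigl(h(t_i)-h(t_{i-1})\bigr),
\end{equation}
which tends to zero by Theorem~\ref{th:sets} and the uniform continuity of $h$.
\end{proof}

\section{Examples}\label{sec:examples}
The proofs are now complete. The sentence that introduces the theorems in
\cite{Serry20} also mentions first order convergence, although the theorems
themselves assert no rate. We show that no rate holds under the assumptions made
there, and that first order does hold under stronger ones.

\subsection{Arbitrarily Slow Convergence}
Take $n=m=1$, $I=[0,1]$, $A=0$, $X_0=\{0\}$ and $U=[-1,1]$. Then $\cR(1)=\cR(I)$
and $\Lambda_N^N=\mathcal{T}_N$ are intervals centred at zero, and their
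Hausdorff distance is
\[
e_N=\sum_{i=1}^N\Bigl(\int_{I_i}|B|-\Bigl|\int_{I_i}B\Bigr|\Bigr),
\]
a sum of non-negative terms. Given positive numbers $r_N\to0$, choose
$N_1<N_2<\cdots$ such that $2^k$ divides $N_k$ and $r_{N_k}\le4^{-k}$. Let
$B(t)=\sin(2\pi N_kt)$ on $[2^{-k},2^{1-k})$ for $k\ge1$, and $B(0)=B(1)=0$.
For $N=N_k$, the $k$th of these intervals is, up to an endpoint, a union of
cells, each a full period of the sine. Thus
$e_{N_k}\ge\frac{2}{\pi}2^{-k}\ge\frac{2}{\pi}2^kr_{N_k}$. So $e_N$ is not
$O(r_N)$, even though $B$ is bounded.

\subsection{Switched Systems}
Suppose that $B$ has bounded variation. Then $\psi$ also has finite total
variation $V$, because $\phi(\ta,\cdot)$ is absolutely continuous. In the proof
of Theorem~\ref{th:sets}, $w$ has integral zero over each cell, so
\[
\norm{x(t_i)-y(t_i)}
\le c\sum_{j=1}^i\Bigl\lVert\int_{I_j}\bigl(\psi(s)-\psi(t_j)\bigr)w(s)\,ds\Bigr\rVert
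\le2c\norm{U}V\tau .
\]
Therefore $\gamma_N=O(1/N)$. If $A$ is bounded as well, then $h$ is Lipschitz,
and \eqref{eq:tube} gives the same order for the tube. Both conditions hold when
$A$ and $B$ are piecewise constant with finitely many switching times.

\end{document}
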